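# Constrained min-max predictive control: how close to optimal can a polynomial-time controller be?

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work concerns min-max predictive control of linear systems with quadratic cost, additive disturbances and a fixed feedback gain in the predictions. It asks how much predicted worst-case cost is lost when the control sequence is computed from a tractable substitute for the objective. Minimizing the disturbance-free cost under the robust constraints is shown to lose at most a factor 4/3, for every disturbance polytope symmetric about the origin. If the plant is part of the input and the disturbance set is given as the convex hull of a polytope and its negative, no polynomial-time method has a smaller constant, unless NP has randomized quasi-polynomial algorithms. For hypercubes, a new functional, minimized by one semidefinite program, gives 13/10, while 1.04 is NP-hard. The known guarantee for hypercubes was π/2. Under the usual terminal conditions both controllers keep the state ultimately bounded. Key words: Min-max predictive control, Robust control, Approximation algorithms, Computational complexity.**

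## I. Introduction

A min-max predictive controller selects the control sequence with the smallest worst-case cost. For a quadratic cost and disturbances in a hypercube, even evaluating that cost is NP-hard. Alamo, Muñoz de la Peña, Limon and Camacho [1] therefore alter the part of the objective that is quadratic in the disturbance. They obtain polynomial-time controllers and an additive bound on the change in the objective. Other tractable upper bounds are studied in [4], [9], [10].

To our knowledge, the best constant-factor guarantee available for arbitrary plants comes from semidefinite relaxation. By Nesterov's theorem [11], the relaxation overestimates the worst-case cost by at most π/2, so its minimizer is within π/2 of optimal. Briët, Regev and Saket [6] proved that estimating such a maximum within any smaller factor is NP-hard. Hence the guarantee cannot be improved by finding a uniformly tighter bound.

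A controller, however, only needs a good sequence, and never has to know what that sequence costs. This suggests a question about the approach of [1]: *which modification of the functional gives the best control sequence, and how good can that sequence be?* The answer is that the sequence can be approximated strictly better than its cost. For general symmetric polytopes we determine the best polynomial-time constant, under a complexity assumption. For hypercubes we place it between 1.04 and 1.3, assuming P ≠ NP. All factors refer to the optimization problem posed at each sample, not to the accumulated closed-loop cost.

Section II fixes the problem. Section III analyzes the nominal functional and the diagonal modification of [1]. A new modification is introduced in Section IV. Section V gives the hardness results, Section VI treats stability, and conclusions follow. The longer proofs are in the appendix.

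## II. Min-max MPC with symmetric uncertainties

The formulation is that of [1], with a more general disturbance set. The system is

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k=Kx_k+v_k,$$

where $w_k$ belongs to a polytope $W=-W\subset\mathbb R^q$ with $DW\neq\{0\}$. Two descriptions of $W$ are considered:

- **Hypercube:** $W=\{w:\|w\|_\infty\le\varepsilon\}$.
- **Symmetric polytope:** $W=\operatorname{conv}(\Pi\cup-\Pi)$, where the polytope $\Pi$ is given by linear inequalities.

The decision is $\mathbf v=\{v_0,\dots,v_{N_c-1}\}$, with $N_c\le N$ and $v_j=0$ for $j\ge N_c$. Let $W_N$ be the set of disturbance sequences of length $N$. For positive definite $Q,R,P$, define

$$V_N(x,\mathbf v,\mathbf w)=\sum_{j=0}^{N-1}\left[x_j^\top Qx_j+u_j^\top Ru_j\right]+x_N^\top Px_N=\|H_xx+H_v\mathbf v+H_w\mathbf w\|^2 .$$

A sequence $\mathbf v$ is feasible if $x_j\in X$ and $u_j\in U$ for $j<N$, and $x_N\in\Omega$, for all $\mathbf w\in W_N$. Here $X$, $U$ and $\Omega\subseteq X$ are polytopes. Linear programming reduces these requirements to inequalities $G_xx+G_v\mathbf v\le d$. With $A_K=A+BK$, the terminal conditions are:

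- **C1**: $A_K\Omega+DW\subseteq\Omega$.
- **C2**: $K\Omega\subseteq U$.
- **C3**: $P-A_K^\top PA_K>Q+K^\top RK$.

Let $V_N^*(x,\mathbf v)=\max_{\mathbf w\in W_N}V_N(x,\mathbf v,\mathbf w)$, and let $J_N^*(x)$ be its minimum over feasible sequences. A feasible $\mathbf v$ is called **$\rho$-optimal** if

$$V_N^*(x,\mathbf v)\le\rho\,J_N^*(x).$$

For a feasible state $x$, put

$$Y=\{H_xx+H_v\mathbf v:\ G_xx+G_v\mathbf v\le d\},\qquad Z=H_wW_N,\qquad f(y)=\max_{z\in Z}\|y+z\|^2 .$$

The set $Y$ is closed and convex, and $Z=-Z$. Throughout, $b$ is the minimizer of $f$ on $Y$, so that $f(b)=J_N^*(x)$. We also write $\mu=\max_{z\in Z}\|z\|^2$, which does not depend on $x$.

In statements about complexity, all data are rational and form part of the input, and $N$ is written in unary. The examples and reductions use the following lemma.

*Lemma 1:* Given $y_0,B,D,W$ and $0<\theta\le1/2$, one can construct in polynomial time a problem with $N=N_c=1$ that satisfies C1–C3, has feasible set $\|v\|_\infty\le1$, and has cost

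$$V_1=\|y_0+Bv+Dw\|^2+\theta\left(4\|y_0\|^2+\|v\|^2\right).$$

*Proof:* Take $A=I/2$, $K=0$, $P=I$, $Q=\theta I$, $R=\theta I$ and $x=2y_0$. Let $U$ be the unit hypercube. Let $X=\Omega$ be the hypercube of radius $2(\|y_0\|_\infty+\|B\|_\infty+\max_{W}\|Dw\|_\infty)$. This set is robustly invariant, and it contains $x$ and every possible successor of $x$. C2 and C3 are immediate. ■

## III. Suboptimality of the nominal and diagonal functionals

The simplest modification removes the disturbance from the cost and keeps it in the constraints, as in [7].

*Theorem 1:* For every symmetric polytope $W$, the feasible sequence that minimizes $V_N(x,\mathbf v,0)$ is $4/3$-optimal. No smaller constant is valid for this controller, even with a scalar input and a scalar disturbance.

*Proof:* Let $a$ be the point of least norm in $Y$. Then $a^\top(b-a)\ge0$. For any $z$, expanding both sides shows that

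$$\|b+z\|^2+\tfrac13\|b-z\|^2-\|a+z\|^2=4a^\top(b-a)+\tfrac13\|3a-2b-z\|^2 .$$

The right side is nonnegative. If $z\in Z$, then $\|b\pm z\|^2\le f(b)$. Hence $f(a)\le\frac43f(b)$.

For sharpness, apply Lemma 1 with $y_0=(2,0,0)^\top$, $B=(0,1,1)^\top$, $D=(2,2,2)^\top$ and $W=[-1,1]$. The nominal minimizer is $v=0$, with worst-case cost $24+O(\theta)$. The input $v=-1$ has worst-case cost $18+O(\theta)$. ■

Thus a quadratic program already improves on π/2. Geometrically, projecting the center of a symmetric set onto a convex set approximates the constrained Chebyshev radius within $2/\sqrt3$. This fact is elementary and may have been noticed in other settings, although we know of no reference.

One might expect to gain by keeping the term that is linear in $\mathbf w$. The diagonal modification of [1] does so. Up to a constant, its max function is $\|y\|^2+2h(y)$, where $h(y)=\max_{z\in Z}y^\top z=\varepsilon\|H_w^\top y\|_1$. In the worst case it does worse than the nominal functional.

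*Property 1:* For hypercubes, the diagonal modification always gives a $3/2$-optimal sequence. No constant below $122/85\approx1.435$ is valid for it.

*Proof:* If $a$ is its minimizer, then

$$f(a)\le\|a\|^2+2h(a)+\mu\le\|b\|^2+2h(b)+\mu .$$

Symmetry gives $\|b\|^2+\mu\le f(b)$. The inequality $4b^\top z\le\|b+z\|^2$ gives $2h(b)\le f(b)/2$. This proves the first claim.

For the second, use Lemma 1 with $\varepsilon=1$ and

$$y_0=\begin{bmatrix}6\\0\end{bmatrix},\qquad B=\begin{bmatrix}1\\3\end{bmatrix},\qquad D=\begin{bmatrix}6&0\\3&7\end{bmatrix}.$$

Let $s=(6,-4)^\top\in DW$ and $y=y_0+Bv$. Then $\|y\|^2+2h(y)\ge\|y+s\|^2-\|s\|^2$, with equality at $v=0$. Since $B^\top(y_0+s)=0$, the minimizer is $v=0$, and the term in $\theta$ does not move it. Its worst-case cost is $244+O(\theta)$, against $170+O(\theta)$ for $v=-1$. ■

## IV. A new modification of the functional

In this section $W$ is a hypercube. Write $n=Nq$, $H=\varepsilon H_w$ and $M=H^\top H$, so that $Z=H[-1,1]^n$. Define

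$$\mathcal S=\{(m,\Xi):\ \Xi\succeq mm^\top,\ \ \Xi_{ii}=1,\ i=1,\dots,n\}.$$

The standard semidefinite bound for disturbances of size $\lambda\varepsilon$ is

$$\bar f_\lambda(y)=\|y\|^2+\max_{(m,\Xi)\in\mathcal S}\left[2\lambda\,y^\top Hm+\lambda^2\operatorname{tr}M\Xi\right].$$

The proposed functional averages the nominal cost and the bound for a *smaller* hypercube:

$$\hat f(y)=\tfrac7{10}\|y\|^2+\tfrac3{10}\bar f_{2/3}(y)=\|y\|^2+\max_{(m,\Xi)\in\mathcal S}\left[\tfrac25y^\top Hm+\tfrac2{15}\operatorname{tr}M\Xi\right].\tag{1}$$

Unlike the functionals of [1], it is not an upper bound on $f$. By semidefinite duality, minimizing it is the following LMI problem in $y\in Y$, a scalar $t$ and a diagonal matrix $T$:

$$\min\ \|y\|^2+t+\operatorname{tr}T\qquad\text{s.t.}\quad\begin{bmatrix}t&-\frac15y^\top H\\-\frac15H^\top y&T-\frac2{15}M\end{bmatrix}\succeq0 .\tag{2}$$

The analysis needs a variant of the Gaussian rounding of [11] that controls the mean of the rounded disturbance as well as its covariance. It is proved in Appendix A.

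*Lemma 2:* For every $y$ and every $(m,\Xi)\in\mathcal S$,

$$f(y)\ge\left\|y+\tfrac{17}{20}Hm\right\|^2+\tfrac{11}{18}\left(\operatorname{tr}M\Xi-\|Hm\|^2\right).$$

*Theorem 2:* If $W$ is a hypercube, the sequence that solves (2) is $13/10$-optimal.

*Proof:* Let $a$ minimize $\hat f$ on $Y$. The set $\mathcal S$ is compact and convex, so the subgradients of $\hat f$ at $a$ are the vectors $2a+\frac25Hm$, where $(m,\Xi)$ attains the maximum in (1). By optimality of $a$, one such maximizer satisfies

$$I_1:=\left(a+\tfrac15s\right)^\top(b-a)\ge0,\qquad s=Hm.\tag{3}$$

Put $S=\operatorname{tr}M\Xi$. Choose $\omega\in\{-1,1\}^n$ such that $z=H\omega$ attains $f(a)$. The pair $(\omega,\omega\omega^\top)$ belongs to $\mathcal S$. Comparing it with the maximizer gives

$$I_2:=3a^\top(s-z)+S-\|z\|^2\ge0 .$$

Now let

$$L=\tfrac58\|b+z\|^2+\tfrac9{40}\|b-z\|^2+\tfrac9{20}\left[\left\|b+\tfrac{17}{20}s\right\|^2+\tfrac{11}{18}\left(S-\|s\|^2\right)\right].$$

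By symmetry and Lemma 2, $L\le\left(\frac58+\frac9{40}+\frac9{20}\right)f(b)=\frac{13}{10}f(b)$. The proof is completed by a certificate of the kind used in performance estimation [8]:

$$\begin{aligned}L-\|a+z\|^2-\tfrac{19}5I_1-\tfrac{11}{40}I_2={}&\tfrac18\left\|z+\tfrac{16}5b-\tfrac{47}{10}a\right\|^2+\tfrac1{50}\left\|b-a+\tfrac18s\right\|^2\\&+\tfrac3{160}\left\|a-\tfrac85s\right\|^2+\tfrac{29}{16000}\|s\|^2 .\end{aligned}$$

Indeed, $S$ cancels, and both sides are exactly

$$\begin{aligned}&2.8\|a\|^2+1.3\|b\|^2+0.125\|z\|^2+0.050125\|s\|^2\\&\quad-3.8\,a^\top b-1.175\,a^\top z-0.065\,a^\top s+0.8\,b^\top z+0.005\,b^\top s .\end{aligned}$$

Therefore $f(a)=\|a+z\|^2\le L\le\frac{13}{10}f(b)$. ■

Problem (2) need not be solved exactly. On $Y$ we have $\hat f(y)\ge\hat f(a)+\|y-a\|^2$. Moreover, $\sqrt f$ is 1-Lipschitz and $f(b)\ge\mu\ge\operatorname{tr}M$. A feasible solution with absolute error $\delta^2\operatorname{tr}M$ is therefore $(\sqrt{1.3}+\delta)^2$-optimal. The ellipsoid method finds one in time polynomial in the input size and $\log(1/\delta)$.

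## V. Limits of polynomial-time controllers

Theorem 2 uses the structure of the hypercube. For general symmetric polytopes, the nominal controller already has the best possible constant.

*Theorem 3:* Fix $\delta>0$. Suppose that a polynomial-time algorithm returns a $(4/3-\delta)$-optimal sequence for every feasible problem with $W=\operatorname{conv}(\Pi\cup-\Pi)$, $N=1$ and C1–C3. Then every problem in NP has a randomized algorithm of quasi-polynomial running time, that is, time $2^{(\log\text{size})^{O(1)}}$.

Maximizing a norm over a polytope is known to be hard to approximate [5]. That is not enough here, since a hard value does not imply a hard decision. We need a polytope that is long in essentially one hidden direction, so that a good input has to reveal this direction. The next lemma, proved in Appendix B, provides it.

*Lemma 3:* Fix $\eta>0$. From a 3-CNF formula with at most one satisfying assignment, one can construct in quasi-polynomial time a rational polytope $\mathcal P$, given by inequalities, and a rational linear map. The image $\mathcal C$ of $\mathcal P$ under this map has the following properties.

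1) If the formula is unsatisfiable, then $\|c\|\le\eta$ for all $c\in\mathcal C$.
2) If it is satisfiable, there is a unit vector $c^*\in\mathcal C$ such that every $c\in\mathcal C$ satisfies
$$\left\|c-\tfrac12c^*\right\|^2\le\tfrac14+\eta^2,\qquad\left\|c+\tfrac12c^*\right\|^2\le\tfrac94+\eta^2 .$$

*Proof of Theorem 3:* Valiant and Vazirani [13] reduce satisfiability, in randomized polynomial time, to distinguishing unsatisfiable formulas from formulas with exactly one satisfying assignment. It suffices to make this distinction in quasi-polynomial time.

We may take $\delta\le1/3$ rational. Apply Lemma 3 with $\eta^2=\delta/16$. If $\mathcal P$ is empty, the formula is unsatisfiable. Otherwise use Lemma 1 with $\theta=\delta/20$ and

$$\Pi=\{1\}\times\mathcal P,\qquad D(1,\pi)=(1,c,c),\qquad y_0+Bv=(1,v,v),$$

where $c$ is the image of $\pi\in\mathcal P$. By convexity, the worst-case cost of $v$ is

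$$\max_{c\in\mathcal C}\ \max\left\{4+2\|v+c\|^2,\ 2\|v-c\|^2\right\}+\theta\left(4+\|v\|^2\right).$$

Let $v$ be the output of the algorithm. By linear programming, compute

$$\Delta=\min_{c\in\mathcal C}\left(\|v\|^2+2v^\top c\right).$$

If the formula is unsatisfiable, then $\Delta\ge-\max_{\mathcal C}\|c\|^2\ge-\delta/16$.

If it is satisfiable, the feasible input $-c^*/2$ costs at most $\frac92+2\eta^2+5\theta=\frac92+\frac38\delta$. Hence

$$4+2\|v+c^*\|^2\le\left(\tfrac43-\delta\right)\left(\tfrac92+\tfrac38\delta\right)\le6-4\delta ,$$

which gives $\Delta\le-2\delta$. So $\Delta$ separates the two cases. ■

For hypercubes, some loss is also unavoidable. The following theorem is proved in Appendix C.

*Theorem 4:* Unless P = NP, no polynomial-time algorithm returns a $1.04$-optimal sequence for every feasible problem in which $W$ is a hypercube. This holds even with $N=1$, a scalar input and C1–C3.

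Both reductions use plants of growing dimension. Neither says anything about a fixed plant with a growing horizon.

## VI. Stability of the resulting controllers

The functionals of Theorems 1 and 2 are not upper bounds, so the stability theorem of [1] does not apply as stated. Its shifting argument does apply, with the exact value $J_N^*$ as Lyapunov function. Define

$$\gamma=\max_{\xi\in\mathbb R^{n_x},\,w\in W}\left[\|A_K\xi+Dw\|_P^2+\|\xi\|^2_{Q+K^\top RK}-\|\xi\|_P^2\right],\qquad\bar\gamma=\gamma+\tfrac{36}{25}\mu .$$

Condition C3 makes $\gamma$ finite. For hypercubes, $\bar\gamma$ is proportional to $\varepsilon^2$.

*Theorem 5:* Assume C1–C3 and a feasible initial state. Under the receding horizon controller of Theorem 1, or that of Theorem 2 for hypercubes, the problem remains feasible and

$$J_N^*(x_{k+1})\le J_N^*(x_k)-x_k^\top Qx_k+\bar\gamma .\tag{4}$$

The state enters the set $\{x:J_N^*(x)\le\bar J\}$ in finite time and stays there, where

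$$\bar J=\bar\gamma+\sup\{J_N^*(x):x\text{ feasible},\ x^\top Qx\le2\bar\gamma\}.$$

*Proof:* For both controllers the chosen point $a$ satisfies (3) with some $s\in Z$. For the nominal one, $s=0$. If $z$ attains $f(a)$, then

$$f(b)\ge\|b+z\|^2\ge f(a)+2\left(z-\tfrac15s\right)^\top(b-a)+\|b-a\|^2\ge f(a)-\left\|z-\tfrac15s\right\|^2 .$$

So the chosen sequence satisfies $V_N^*(x_k,\mathbf v)\le J_N^*(x_k)+\frac{36}{25}\mu$.

Let $\mathbf v_s=\{v_1,\dots,v_{N_c-1},0\}$. Every trajectory predicted from $x_{k+1}$ under $\mathbf v_s$ is the tail of one predicted from $x_k$ under $\mathbf v$, followed by one step with $u=Kx$ from a point of $\Omega$. By C1 and C2, $\mathbf v_s$ is feasible. By the definition of $\gamma$,

$$V_N^*(x_{k+1},\mathbf v_s)\le V_N^*(x_k,\mathbf v)-x_k^\top Qx_k+\gamma .$$

This proves (4). When $x_k^\top Qx_k>2\bar\gamma$, the nonnegative function $J_N^*$ falls by at least $\bar\gamma>0$. Otherwise $J_N^*(x_{k+1})\le\bar J$. The last claim follows. ■

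## VII. Conclusions

For hypercubes, the optimal min-max value is NP-hard to estimate within any factor below π/2, by [6] and Lemma 1 with $y_0=0$. The control sequence is easier. The factors obtained for it are collected below.

| Controller | Hypercube | Symmetric polytope |
|---|---|---|
| Semidefinite upper bound (known) | at most π/2 | |
| Diagonal modification of [1] | between 122/85 and 3/2 | |
| Nominal cost | exactly 4/3 | exactly 4/3 |
| Functional (1) | at most 13/10 | |
| Best in polynomial time, under the assumptions of Section V | between 1.04 and 13/10 | exactly 4/3 |

For general symmetric polytopes, the worst-case guarantee of the nominal cost cannot be improved by any tractable modification. For hypercubes it can, and the exact constant remains open.

## Appendix

### A. Proof of Lemma 2

Let $\alpha=17/20$ and $\beta=\sqrt{11/18}$, and let $g$ be a standard Gaussian variable. We first show that

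$$\mathbb E|t_0+t_1g|\ge\sqrt{\alpha^2t_0^2+\beta^2t_1^2}\qquad\text{for all real }t_0,t_1.\tag{5}$$

The case $t_1=0$ is clear, so by scaling and symmetry take $t_1=1$. Put $\phi(t_0)=\mathbb E|t_0+g|$ and $t=t_0^2$. If $t\ge3$, then $\phi^2\ge t\ge\alpha^2t+\beta^2$.

Suppose that $t\le3$. We have $\phi(0)=\sqrt{2/\pi}$, $\phi'(0)=0$ and

$$\phi''(t_0)=\sqrt{2/\pi}\,e^{-t_0^2/2}\ge\sqrt{2/\pi}\,\left(1-t_0^2/2\right).$$

Integrating twice gives $\phi\ge\sqrt{2/\pi}\,(1+t/2-t^2/24)>0$. Squaring yields

$$\tfrac\pi2\phi^2\ge1+t+t^2(4-t)/24 .$$

Since $\frac\pi2\alpha^2<1.135$ and $\frac\pi2\beta^2<0.96$, it suffices to check that

$$0.04-0.135\,t+t^2(4-t)/24\ge0 .$$

On $[0,1]$ the last term is at least $t^2/8$, and the resulting quadratic has discriminant $0.135^2-0.02<0$. On $[1,3]$ the last term is at least $t/8$, and $0.04-0.01t>0$. This proves (5).

Consider the set of pairs $(\mathbb E\psi(g),\mathbb E[g\psi(g)])$, where $\psi:\mathbb R\to[-1,1]$ is measurable. It is convex, and it is compact by weak-* compactness of the unit ball of $L^\infty$. Its support function is the left side of (5). It therefore contains the ellipse with semi-axes $\alpha$ and $\beta$. With $\tau_i=\sqrt{1-m_i^2}$, there are thus functions $\psi_i$ with values in $[-1,1]$ such that

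$$\mathbb E\psi_i(g)=\alpha m_i,\qquad\mathbb E[g\psi_i(g)]=\beta\tau_i .$$

The matrix $\Sigma=\Xi-mm^\top$ is positive semidefinite with diagonal entries $\tau_i^2$. Choose jointly Gaussian standard variables $g_i$ with $\tau_i\tau_j\mathbb E[g_ig_j]=\Sigma_{ij}$, and set

$$\omega_i=\psi_i(g_i)=\alpha m_i+\beta\tau_ig_i+e_i .$$

The remainder $e_i$ is a function of $g_i$, has mean zero and is uncorrelated with $g_i$. Since $\mathbb E[g_j\mid g_i]$ is a multiple of $g_i$, it is uncorrelated with every $g_j$. Thus $\omega\in[-1,1]^n$ has mean $\alpha m$ and covariance $\beta^2\Sigma+\operatorname{Cov}(e)\succeq\beta^2\Sigma$. Consequently

$$f(y)\ge\mathbb E\|y+H\omega\|^2\ge\|y+\alpha Hm\|^2+\beta^2\operatorname{tr}M\Sigma .\qquad■$$

### B. Proof of Lemma 3

The construction combines three known tools: locally consistent distributions [12], conditioning of such distributions [2], and self-correction of polynomials along random lines [3].

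*The constraints.* After adding variables that are forced to be zero, the formula has $2^\ell$ variables indexed by $\{0,1\}^\ell$, with $\ell\ge2$. Choose a prime $p$ with $\ell+1<p\le2\ell+2$, and let $\mathbb F$ be the field with $p$ elements. Consider the following constraints on a table $\chi:\mathbb F^\ell\to\mathbb F$.

- (a) The values on $\{0,1\}^\ell$ belong to $\{0,1\}$ and satisfy each clause.
- (b) On any three points of an axis-parallel line, $\chi$ agrees with an affine function of the varying coordinate.
- (c) For all $\xi,\zeta\in\mathbb F^\ell$, $\ \sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}{i}\chi(\xi+i\zeta)=0$.

Call a table a *solution* if it satisfies (a) and (b). The solutions are exactly the multilinear extensions of satisfying assignments, so there is at most one. A solution has total degree at most $\ell$, and hence also satisfies (c). Each constraint in (a) and (b) involves at most three points.

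*The polytope.* Let $\sigma=1/(4\ell+4)$. Choose an even $r=O(\ell\log\ell)$ with $r(1-\sigma)^{r-1}\le\eta^2$. A point $\pi\in\mathcal P$ assigns, to every set $\mathcal A\subseteq\mathbb F^\ell$ of at most $r+\ell+1$ points, a probability distribution on $\mathbb F^{\mathcal A}$. Two conditions are imposed. Each distribution is supported on assignments that satisfy all constraints contained in $\mathcal A$, and the distributions agree under taking marginals. These conditions are linear, and their total size is $2^{O(\ell^2\log^2\ell)}$, which is quasi-polynomial.

For tuples $\boldsymbol\xi\in(\mathbb F^\ell)^j$ and $\boldsymbol\lambda\in\mathbb F^j$ with $j\le r$, let $\pi(\boldsymbol\xi,\boldsymbol\lambda)$ be the probability that $\chi(\xi_i)=\lambda_i$ for all $i$. The image $c$ of $\pi$ has one coordinate for each pair of length $r$, equal to $p^{-\ell r/2}\pi(\boldsymbol\xi,\boldsymbol\lambda)$.

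A pair is *wrong at $i$* if no solution has $\chi(\xi_i)=\lambda_i$. For an unsatisfiable formula, every pair is wrong at every position.

*Claim.* If a pair of length $1\le j<r$ is wrong at 1, then extending it by a uniformly random point $\xi$ gives

$$\mathbb E_\xi\sum_{\lambda\in\mathbb F}\pi\big((\boldsymbol\xi,\xi),(\boldsymbol\lambda,\lambda)\big)^2\le(1-\sigma)\,\pi(\boldsymbol\xi,\boldsymbol\lambda)^2 .\tag{6}$$

We may assume that the pair has positive probability. Conditioning on it leaves consistent distributions on all sets of at most $\ell+2$ points, and these still respect the constraints. Under this conditioning, let $\hat\chi(\xi)$ be a most likely value at $\xi$, and let $1-e(\xi)$ be its probability. The sum of the squared conditional probabilities at $\xi$ is at most $1-e(\xi)$. So (6) follows once we show that $\mathbb E_\xi e(\xi)\ge\sigma$.

Suppose instead that $\mathbb E_\xi e(\xi)<\sigma$, and fix any $\xi$. For uniform $\zeta$, each point $\xi+i\zeta$ with $1\le i\le\ell+1$ is uniform, because $p>\ell+1$. Some $\zeta$ therefore satisfies

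$$\sum_{i=1}^{\ell+1}e(\xi+i\zeta)<\tfrac14 .$$

With probability greater than $3/4$, the table agrees with $\hat\chi$ at all these points. In that event (c) forces one particular value at $\xi$. Thus $e(\xi)<1/4$ for *every* $\xi$.

It follows that on any three points the values of $\hat\chi$ occur together with positive probability. Hence $\hat\chi$ satisfies (a) and (b), so it is a solution. But the conditioning forces $\hat\chi(\xi_1)=\lambda_1$, and the pair is wrong at 1. This contradiction proves the claim.

*Conclusion.* Pairs of length one satisfy $\mathbb E_\xi\sum_\lambda\pi(\xi,\lambda)^2\le1$. Applying (6) $r-1$ times, the coordinates of $c$ that are wrong at 1 have squared norm at most $(1-\sigma)^{r-1}$. By symmetry, the same holds for each position. The coordinates that are wrong somewhere thus have squared norm at most $r(1-\sigma)^{r-1}\le\eta^2$. This proves part 1.

If a solution exists, let $c^*$ be the image of the point masses on it. Exactly $p^{\ell r}$ coordinates are nowhere wrong. On these, $c^*$ equals $p^{-\ell r/2}$, and elsewhere it vanishes, so $\|c^*\|=1$. On the same coordinates, any $c\in\mathcal C$ lies between $0$ and $p^{-\ell r/2}$. They contribute at most $1/4$ to $\|c-c^*/2\|^2$ and at most $9/4$ to $\|c+c^*/2\|^2$. The remaining coordinates contribute at most $\eta^2$. ■

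### C. Proof of Theorem 4

For a nonzero rational matrix $\Lambda$, let $\nu=\max_{\|\omega\|_\infty\le1}\|\Lambda\omega\|^2$. Two known results are used.

- It is NP-hard to approximate $\nu$ within any constant factor below π/2 [6, Theorem 1.3].
- The least trace of a diagonal matrix $T\succeq\Lambda^\top\Lambda$ lies between $\nu$ and $\frac\pi2\nu$ [11].

Compute such a rational $T$ with $\operatorname{tr}T\le1.571\,\nu$, using the slack to make $\operatorname{tr}T$ the square of a rational number. After scaling $\Lambda$, we have $\operatorname{tr}T=1$ and $1/1.571\le\nu\le1$. Either of the conclusions $\nu<0.999$ and $\nu>2/3$ then locates $\nu$ within a factor $1.57<\pi/2$. We show that a $1.04$-optimal input yields one of them.

Let $e=(\frac12,\frac12,\frac12)$, and let $w=(\omega,\omega')$ range over the unit hypercube. Apply Lemma 1 with $\theta=10^{-4}$, a scalar $v$, and

$$y_0+Bv=\left(\tfrac{1-v}{12}\,e,\ \tfrac{19+3v}{40},\ 0\right),\qquad Dw=\left(\lambda e,\ 0,\ \tfrac12\Lambda(\omega+\omega')\right),$$

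where $\lambda=\frac12\sum_iT_{ii}(\omega_i-\omega_i')$. Put $\kappa=\|\frac12\Lambda(\omega+\omega')\|^2$. Apart from a term between $0$ and $2\theta$, the worst-case cost is

$$F(v)=\max_w\left[\tfrac34\left(\tfrac{1-v}{12}+\lambda\right)^2+\left(\tfrac{19+3v}{40}\right)^2+\kappa\right].$$

Since $|\omega_i+\omega_i'|+|\omega_i-\omega_i'|\le2$ and $\Lambda^\top\Lambda\preceq T$, we have

$$\kappa\le\min\{\nu,\ 1-|\lambda|\}.\tag{7}$$

The pairs $(\lambda,\kappa)=(0,\nu)$ and $(1,0)$ are both attained.

Suppose that $\nu\ge0.999$. By (7) and convexity in $|\lambda|\in[0,1]$,

$$F(-1)\le\tfrac{49}{48}+0.16<1.181 .$$

The pair $(0,\nu)$ gives a lower bound on $F$ that increases on $[0,1]$ and exceeds $1.229$ at $v=0$. Since $1.04\,(1.181+2\theta)<1.229$, every $1.04$-optimal input is negative.

Suppose that $\nu\le2/3$. Then (7) gives $\frac34\lambda^2+\kappa\le\frac34$, so $F(1)\le1.0525$. The pair $(1,0)$ gives a lower bound on $F$ that decreases on $[-1,0]$ and exceeds $1.105$ at $v=0$. Since $1.04\,(1.0525+2\theta)<1.105$, every $1.04$-optimal input is positive.

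Thus an output $v\ge0$ implies $\nu<0.999$, and an output $v<0$ implies $\nu>2/3$. ■
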